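\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\D}{\mathcal D}
\newcommand{\hS}{{\hat\Sigma}}
\newcommand{\TE}{\mathrm{TE}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\QED}{\ {\bf Q.E.D.}\medskip}

\title{Sharp Rates for Large Portfolios with Tracking Error\\ and Convex Weight Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate an optimal portfolio of $p$ assets from $T$ observations under tracking error and weight constraints, in the factor model of Caner and Fan (2024). We show that the hypotheses of their theorems for $p>T$ cannot hold in that model; their remaining results need $p=o(T^{1/4})$. We prove consistency for $p$ far larger than $T$ with a bounded Sharpe Ratio. The weights may be restricted to any convex set that leaves room to diversify, which can include a ban on short sales in every asset. With an $\bar s$-sparse precision matrix of errors, bounded error eigenvalues and a fixed number of factors, the weights converge in $l_1$ at rate $\bar s\sqrt{\ln p/T}$. For $p\ge T$ the out-of-sample variance and Sharpe Ratio converge at rate $T^{-1/2}$. A ridge estimator attains the latter rate with no sparsity at all, up to logarithms under serial dependence. Minimax lower bounds show that the rate $T^{-1/2}$ is optimal, and that the rate for the weights is optimal when $\bar s\le p^{1/2-\epsilon}$.
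\end{abstract}

\section{Introduction}

Fund managers often choose among more assets than they have return observations, and they do so under a mandate. One standard clause limits the tracking error (TE), the volatility of the fund relative to its benchmark; see \citet{roll} and \citet{jorion}. Another limits the weights, through a cap on a sector or a ban on short sales. \citet{bbmp} derive the optimal portfolios under TE and a group constraint when the moments of returns are known.

\citet{cf}, CF from now on, estimate these portfolios in a model with $K$ observed factors. To our knowledge theirs are the best results available for this problem. Their Theorems 1--3 bound the $l_1$ error of the weights by $\bar s l_TK^{3/2}$, and the relative errors of the variance and squared Sharpe Ratio by $\bar s l_TK^4$. Here $\bar s$ is the row sparsity of the precision matrix of errors, $r_T$ bounds the eigenvalues of their covariance matrix, and $l_T\ge r_T^2K^{5/2}\bar s\sqrt{\ln p/T}$. CF point out three limitations. A bounded maximum Sharpe Ratio forces $p<T$, so does a dense precision matrix, and short sales cannot be banned asset by asset. The first is more serious than it appears. Proposition \ref{p1} below shows that the model rules out the condition on which their Theorems 1--3 rest. What remains is their Theorems B.1--B.2, which need $p=o(T^{1/4})$.

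We therefore ask: {\it how accurately can a constrained optimal portfolio be estimated when $p$ exceeds $T$ and the Sharpe Ratio is bounded?} Our answer differs from CF in four ways. First, Theorem \ref{t1} drops the impossible condition and improves all three rates, the one for the weights by a factor of at least $\bar sK^{7/2}$. Second, it covers general convex constraints, and needs no margin between binding and nonbinding ones. Third, Theorem \ref{t2} removes sparsity. For independent data, the return difference between the estimated and the optimal portfolio has variance of order
\[ \frac KT+\frac{r_T}{\max(p,T)}. \]
Fourth, Theorem \ref{t3} gives lower bounds. In particular, the displayed rate is exact in all four of its parameters.

A large literature treats portfolios without such mandates. \citet{flm} and \citet{cmv} estimate precision matrices with observed factors and sparse errors, and \citet{dlz} study the minimum variance portfolio. \citet{ccds} estimate dense precision matrices of returns in an exact factor model. \citet{ao} and \citet{ut} rely on sparse portfolios. \citet{fzy} bound the excess risk under a gross exposure constraint at rate $\sqrt{\ln p/T}$.

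Several of our ingredients are known. That diversified portfolios reproduce the factors goes back to \citet{cr}. Estimating means through the pricing restriction is also classical; see \citet{mp}. Mean-variance choice is written as a regression by \citet{bj} and \citet{ao}. Ridge and ridgeless regression under a factor structure are analyzed by \citet{dgr} and \citet{bsw}. What is new is the perturbation argument for the constrained problem, which never bounds the error of the precision matrix of returns, and the upper and lower rates for the portfolio.

Section 2 gives the model and assumptions. Sections 3 and 4 treat the sparse and the dense case. Section 5 contains the lower bounds and Section 6 concludes. All proofs are in the Appendix.

\section{Model}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{l_\infty}$ for the maximum row sum norm, and $\|v\|_M=(v'Mv)^{1/2}$. A bar denotes a sample mean, and $S_{xz}$ a centered sample covariance with divisor $T$. Positive constants $c,C$ do not depend on $p,K,T$, and wpa1 means with probability approaching one.

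As in CF, excess returns follow
\[ y_t=Bf_t+u_t,\qquad t=1,\dots,T, \]
with observed $f_t\in\mathbb R^K$ and $Eu_t=0$. Their mean is $\mu=BEf_t$ and their covariance is $\Sigma=B\Sigma_fB'+\Sigma_u$. Put $\Theta=\Sigma^{-1}$ and $\Omega=\Sigma_u^{-1}$. Given a benchmark $m$, a closed convex set $\D$ of admissible deviations from it, and a risk aversion $\Xi>0$, the optimal portfolio is
\begin{equation}
w^*=m+d^*,\qquad d^*=\arg\max_{d\in\D}\Big[\mu'd-\frac\Xi2d'\Sigma d\Big].\label{opt}
\end{equation}
With $\TE=\|d^*\|_\Sigma$, the vector $d^*$ is also the unique solution of
\begin{equation}
\max_{d\in\D}\ \mu'd\quad\mbox{subject to}\quad d'\Sigma d\le \TE^2.\label{te}
\end{equation}
The three theorems of CF concern the sets
\begin{equation}
\{1_p'd=0\},\qquad\{1_p'd=0,\ 1_R'd=\omega\},\qquad\{1_p'd=0,\ 1_R'd\le\omega\},\label{sets}
\end{equation}
where $1_R$ indicates a group of assets. CF index the solution by the risk tolerance $\kappa=1_p'\Theta\mu/\Xi$.

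For a positive definite matrix $V$, chosen in Sections 3 and 4, define
\begin{equation}
\hat B=S_{yf}S_{ff}^{-1},\qquad\hat\mu=\hat B\bar f,\qquad\hS=\hat BS_{ff}\hat B'+V.\label{est}
\end{equation}
The estimator is $\hat w=m+\hat d$, and the investor may specify any one of $\Xi,\TE,\kappa$. If $\Xi$ or $\TE$ is given, $\hat d$ solves (\ref{opt}) or (\ref{te}) with $\hat\mu,\hS$ in place of $\mu,\Sigma$. If $\kappa$ is given, $\hat d$ solves the sample version of (\ref{opt}) with $\hat\Xi=1_p'\hS^{-1}\hat\mu/\kappa$. These definitions make sense wpa1 in all our theorems; otherwise $\hat w$ is arbitrary. The Sharpe Ratios are $SR=\mu'w^*/\|w^*\|_\Sigma$ and, out of sample, $\widehat{SR}=\mu'\hat w/\|\hat w\|_\Sigma$.

\subsection{Assumptions}

Standardize the factors by setting
\[ g_t=\Sigma_f^{-1/2}(f_t-Ef_t),\quad A=B\Sigma_f^{1/2},\quad\theta=\Sigma_f^{-1/2}Ef_t/\Xi,\quad\varsigma=\max(1,\|\Sigma_f^{-1/2}Ef_t\|). \]
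Then $\mu/\Xi=A\theta$, so $d^*$ minimizes over $\D$ the loss
\[ L(d)=\|A'd-\theta\|^2+d'\Sigma_ud=\Var(d'y_t-\theta'g_t). \]

\begin{assum}\label{a1}
The sequence $(f_t,u_t)$ is strictly stationary, and $\{f_t\}$ is independent of $\{u_t\}$. The eigenvalues of $\Sigma_f$ and $\Sigma_u$ are at least $c$, and $Ef_{k,t}^2,Eu_{j,t}^2\le C$. Also $K\le p$ and $\|\Sigma_u\|\le r_T$, where $1\le r_T=o(p)$.
\end{assum}

\begin{assum}\label{a2}
For constants $r_0,r_1>0$, the strong mixing coefficients of $(f_t,u_t)$ satisfy $\alpha(t)\le\exp(-ct^{r_0})$, and every coordinate $X$ of $(f_t,u_t)$ satisfies $P(|X|>x)\le C\exp(-cx^{r_1})$ for $x>0$.
\end{assum}

\noindent{\bf Assumption 2*} {\it The $(f_t,u_t)$ are independent over time, and $EX^4\le C(EX^2)^2$ for every linear combination $X$ of the coordinates of $(g_t,u_t)$.}

\begin{assum}\label{a3}
(i). $\varsigma/\Xi\le C$ and $L(d^*)\le C$. (ii). $w^{*\prime}\Sigma w^*\ge c$ and $|\mu'w^*|\ge c$.
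\end{assum}

\begin{assum}\label{a4}
There are $d^0\in\D$ and a $p\times K$ matrix $H$ with
\[ A'd^0=\theta,\qquad A'H=I_K,\qquad\|d^0\|+\|H\|\le C/\sqrt p, \]
such that $d^0+Hx$ and $d^*+Hx$ belong to $\D$ whenever $\|x\|\le c$.
\end{assum}

Assumptions \ref{a1}--\ref{a2} follow from Assumptions 1--4 and 6 of CF. Assumption 2* is an alternative used in Section 4. Assumption \ref{a3}(i) keeps TE bounded; its second half follows from the first if $0\in\D$, and also from Assumption \ref{a4}. Assumption \ref{a3}(ii) is imposed by CF, and we use it only for the variance and Sharpe Ratio. Assumption \ref{a4} says that diversified trades can reach the desired factor exposure and adjust it slightly without breaking the mandate. It plays the role of a constraint qualification in perturbation analysis \citep{bs}.

\subsection{Relation to the Conditions of Caner and Fan}

Call the factors pervasive if $\mathrm{Eigmin}(B'B)\ge cp$. This is implied by Assumption 5 of CF.

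\begin{prop}\label{p1}
Under Assumption \ref{a1} with pervasive factors,
\[ \mu'\Theta\mu=(1-o(1))\|\Sigma_f^{-1/2}Ef_t\|^2\le CK,\qquad(1_p'\Theta\mu)^2\le Cr_T\,\mu'\Theta\mu. \]
\end{prop}

Theorems 1--3 of CF assume $|1_p'\Theta\mu|\ge cp$. Their Theorems B.3--B.4 assume $|1_p'\Theta\mu|\ge c\sqrt p$ with $\mu'\Theta\mu\le C$. Since $r_T=o(p)$ and $K\le p$, neither is possible. By contrast, Assumption \ref{a4} follows from their other conditions, and it also holds well beyond (\ref{sets}).

\begin{prop}\label{p2}
Under Assumption \ref{a1} with $\|\theta\|\le C$, Assumption \ref{a4} holds for large $p$ in each of the following cases.

(i). The factors are pervasive and $\D=\{d:N'd\in\mathcal C\}$, where $\mathcal C$ is closed and convex and $N$ has any number of columns. Every $v$ in the column space of $N$ satisfies $v'\Theta v\ge c\|v\|^2$, and $\D$ contains a point of norm at most $C/\sqrt p$.

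(ii). The factors are pervasive, $\D$ is one of the sets (\ref{sets}), and $1_p'\Theta1_p\ge cp$. For the last two sets, as in Assumption 8 of CF, $|\omega|\le C$, $|1_R'\Theta1_p|\ge cp$ and
\[ \left|\frac{1_R'\Theta1_R}{1_R'\Theta1_p}-\frac{1_R'\Theta1_p}{1_p'\Theta1_p}\right|\ge c. \]

(iii). (No short sales.) $\D=\{d:1_p'd=0,\ m+d\ge0\}$, with $1_p'm=1$ and $c/p\le m_j\le C/p$. The loadings, $K$ and $r_T$ are bounded. For each $\eta>0$ there is $c_\eta>0$ such that, for large $p$, the rows of $B$ in any set of at least $\eta p$ assets have sample covariance matrix at least $c_\eta I_K$. Finally, $\|\theta\|$ is below a sufficiently small constant.
\end{prop}

Case (iii) describes a long-only fund with a diversified benchmark, dispersed loadings and a moderate TE budget.

\section{TE and Weight Constraints with Sparse Errors}

Let $\hat\Omega$ be any estimator with
\begin{equation}
\|\hat\Omega-\Omega\|_{l_\infty}=O_p(a_T).\label{om}
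\end{equation}
The leading example is the residual nodewise regression used by CF. Suppose that each row of $\Omega$ has at most $\bar s$ nonzero entries and that Assumptions 1--4 of CF hold. By Theorem 1 of \citet{cmv}, this estimator, with penalty of order $a_T/\bar s$, satisfies (\ref{om}) with
\begin{equation}
a_T=\max\big(\bar s\sqrt{\ln p/T},\ K^2\bar s^{3/2}\ln p/T\big),\label{at}
\end{equation}
provided that $a_T\to0$. Following \citet{yuan}, let $\tilde\Omega$ be a symmetric matrix nearest to $\hat\Omega$ in $\|\cdot\|_{l_\infty}$. Take $V=\tilde\Omega^{-1}$ in (\ref{est}).

Let $\gamma=\sup_{\|a\|=1}(E|a'g_t|^8)^{1/8}$. Assumptions \ref{a1}--\ref{a2} give $1\le\gamma\le C\sqrt K$, and $\gamma$ is bounded for Gaussian factors. Define
\[ r_w=r_T^{3/2}\big(a_T+\gamma\sqrt{K/T}\big),\qquad r_v=\frac{\gamma^2}{\sqrt T}+\frac{r_w}{\sqrt p}. \]

\begin{thm}\label{t1}
Suppose that Assumptions \ref{a1}--\ref{a4} and (\ref{om}) hold, $K^2=o(T)$ and $r_w\to0$. Let $\Xi$ be given, or let $\TE\ge c$ be given. Then

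(i). \[ \|\hat w-w^*\|_1=O_p(r_w). \]

(ii). \[ \left|\frac{\hat w'\Sigma\hat w}{w^{*\prime}\Sigma w^*}-1\right|=O_p(r_v). \]

(iii). If $\varsigma r_v\to0$, \[ \left|\Big(\frac{\widehat{SR}}{SR}\Big)^2-1\right|=O_p(\varsigma r_v). \]
If instead $\kappa$ is given, $|\kappa|\ge c$ and $r_T^{1/2}r_w\to0$, then (i)--(iii) hold with $(r_T^{1/2}r_w,\,r_w)$ in place of $(r_w,r_v)$.
\end{thm}

\noindent{\bf Remarks}. 1. With (\ref{at}), the rate of CF is $l_T=r_T^2K^{5/2}\max\{a_T,\sqrt{\bar sK\ln(\max(p,T))/T}\}$. Hence
\[ r_T^{1/2}r_w\le C\,\frac{\bar sl_TK^{3/2}}{\bar sK^{7/2}},\qquad r_v\le Cr_w,\qquad\varsigma\le C\sqrt K. \]
By Proposition \ref{p2}(ii), Theorem \ref{t1} covers all three portfolios of CF under their assumptions, with $|1_p'\Theta\mu|\ge cp$ weakened to $\varsigma/\Xi\le C$. By Proposition \ref{p1}, a bounded maximum Sharpe Ratio is the case $\varsigma=O(1)$.

2. For bounded $K$ and $r_T$, $r_w$ is of order $\bar s\sqrt{\ln p/T}$. If $p\ge T$ and $\gamma$ is bounded, $r_v$ is of order $T^{-1/2}$ even when $\bar s,K,r_T$ grow.

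3. Theorem 3 of CF assumes that the inequality constraint is either binding or slack by a fixed margin. We need no margin, because we never identify the binding constraints. We need no bound on $\|m\|_1$ either. If $\TE\ge c$, the proof of (ii) with $m=0$ shows that the realized TE satisfies $\hat d'\Sigma\hat d/\TE^2=1+O_p(r_v)$.

4. CF estimate $\mu$ by $\bar y$. That vector contains the noise $\bar u$, whose squared norm is of order $p/T$. The estimator $\hat B\bar f$ lies in the span of the estimated loadings, which is what our proof exploits.

\section{TE and Weight Constraints without Sparsity}

Define an effective sample size $n$ by $n=T$ under Assumption 2*, and by
\[ n=T/[\ln(pT)]^{2+2/r_0+2/r_1} \]
under Assumption \ref{a2}; any larger exponent also works. Put $\lambda=p/n$, and let $V$ be the sample covariance of the residuals $y_t-\hat Bf_t$ plus $\lambda I_p$. Then (\ref{est}) becomes $\hS=S_{yy}+\lambda I_p$. Define
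\[ \Lambda=\min_{d\in\D}\{L(d)+\lambda\|d\|^2\},\qquad r_d^2=\frac Kn+\min\Big(1,\frac pn\Big)\Lambda,\qquad\bar r_d^{\,2}=\frac Kn+\frac{r_T}{\max(p,n)}. \]

\begin{thm}\label{t2}
Suppose that Assumptions \ref{a1} and \ref{a3} hold, together with Assumption \ref{a2} or 2*, and that $K=o(n)$. Let $\D$ be any nonempty closed convex set and let $\Xi$ be given. Then

(i). \[ \|\hat w-w^*\|_\Sigma=O_p(r_d),\qquad\|\hat w-w^*\|_1=O_p(\sqrt p\,r_d). \]

(ii). If $r_d\to0$, the error in Theorem \ref{t1}(ii) is $O_p(r_d)$.

(iii). If $\varsigma r_d\to0$, the error in Theorem \ref{t1}(iii) is $O_p(\varsigma r_d)$.

(iv). Under Assumption \ref{a4}, $r_d\le C\bar r_d\to0$. In this case (i)--(iii) also hold, with rate $\bar r_d$, when $\TE\ge c$ is given instead of $\Xi$.

(v). Always $r_d\le C\sqrt{p/n}$. If $1_p'\Theta1_p\le C$, $|\kappa|\ge c$ and $r_d\to0$, then (i)--(iii) also hold when $\kappa$ is given instead of $\Xi$.
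\end{thm}

\noindent{\bf Remarks}. 1. CF leave the theory for dense $\Omega$ to future work (their Section B.5). By (iv), with $\varsigma$ bounded, the variance and Sharpe Ratio are consistent as soon as $K=o(n)$ and $r_T=o(p)$. For bounded $K$ and $r_T$ their rate is $n^{-1/2}$, whatever the ratio $p/T$.

2. Part (v) covers Theorems B.1--B.2 of CF, where $1_p'\Theta1_p$, $|1_p'\Theta\mu|$, $\mu'\Theta\mu$ and $|\kappa|$ are of order one. Indeed, there $\varsigma\le C$ and $\Xi\ge c$, and $\D$ contains a point of bounded variance (zero, or $\omega l$ in their notation), so Assumption \ref{a3} holds. Their rates $p^{3/2}\bar sl_TK$ and $p^2\bar sl_TK^3$ become $p/\sqrt n$ and $\sqrt{p/n}$. The variance and Sharpe Ratio thus need only $p=o(n)$, rather than $p=o(T^{1/4})$.

\section{Lower Bounds}

Call a model Gaussian if the $(f_t,u_t)$ are i.i.d.\ normal, $\Sigma_f=I_K$, $\Xi=1$, $m=1_p/p$, $\D=\{1_p'd=0\}$, the loadings are bounded, the factors are pervasive, and Assumptions \ref{a1} and \ref{a3} hold. All constants in this section are absolute. We say that an error is {\it of order at least $x$} on a family of models if, for every estimator $\hat w$, there is a model in the family under which the error is at least $cx$ with probability at least $1/5$.

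\begin{thm}\label{t3}
Let $p\ge44$. Each statement below holds on some family of Gaussian models. In (i)--(iii) the models satisfy Assumption \ref{a4}.

(i). For $\bar s\ge3$: $K=1$, $r_T=2$, each row of $\Omega$ has at most $\bar s$ nonzero entries, and $\|\hat w-w^*\|_1$ is of order at least
\[ \min\Big\{1,\ \bar s\sqrt{\ln(1+p/\bar s^2)/T}\Big\}. \]

(ii). $K=2$, $\Sigma_u=I_p$, and each of the errors in Theorem \ref{t1}(ii)--(iii) is of order at least $T^{-1/2}$.

(iii). For $K\le\min(T,p/2)$ and $3\le r_T\le p$: $\|\hat w-w^*\|_\Sigma^2$ is of order at least $K/T+r_T/\max(p,T)$.

(iv). $K=1$, $\Sigma_u=I_p$, the numbers $1_p'\Theta1_p$, $1_p'\Theta\mu$, $\mu'\Theta\mu$ lie in $[c,C]$, and $\|\hat w-w^*\|^2_\Sigma$ is of order at least $\min(1,p/T)$.
\end{thm}

\noindent{\bf Remarks}. 1. Our upper bounds hold along every sequence of models that satisfies their hypotheses with fixed constants, so they can be compared with Theorem \ref{t3}. Under Assumption 2*, parts (iii) and (iv) match the rates $\bar r_d$ and $\sqrt{p/T}$ of Theorem \ref{t2} up to constants. Part (iv) also shows that Assumption \ref{a4} cannot simply be dropped when $p\ge T$.

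2. Let $K$ and $r_T$ be bounded. Part (i) is matched by Theorem \ref{t1} when $\bar s\le p^{1/2-\epsilon}$, and by Theorem \ref{t2} when $\bar s\ge\sqrt p$, where the rate is $\sqrt{p/T}$. So without sparsity and with $p\ge T$ the weights cannot be recovered in $l_1$, while the variance and Sharpe Ratio converge at the optimal rate $T^{-1/2}$.

\section{Conclusion and Discussion}

Portfolios with TE and convex weight constraints can be estimated at optimal rates when $p>T$ and the Sharpe Ratio is bounded. Sparsity matters for recovering the weights, but not for matching risk and return. Some questions remain. For $\bar s$ just below $\sqrt p$, our $l_1$ bounds differ by a factor of up to $\sqrt{\ln p}$. We do not claim that the power of $r_T$ in Theorem \ref{t1} or the logarithm in $n$ is sharp. Assumption \ref{a4} does not cover concentrated long-only portfolios such as those of \citet{ks}; for them we have only the general rate $r_d$. Finally, like CF, we assume observed factors and no pricing errors.

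\bigskip
\begin{center}{\bf\Large Appendix}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{A.\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

Section A.1 proves the propositions. Section A.2 collects facts used for both estimators. Sections A.3--A.5 prove Theorems \ref{t1}--\ref{t3}. Throughout we use $\Sigma\succeq\Sigma_u\succeq cI_p$ and $A'\Theta A\preceq I_K$.

\section{Proofs of the Propositions}

{\bf Proof of Proposition \ref{p1}}. Take $\Xi=1$ and $\D=\mathbb R^p$. Then $\|\theta\|^2\le CK$, $d^*=\Theta\mu$ and $L(d^*)=\|\theta\|^2-\mu'\Theta\mu$. Comparison with $A(A'A)^{-1}\theta$ gives $0\le L(d^*)\le Cr_T\|\theta\|^2/p$, which proves the first claim. The second follows from $(1_p'd^*)^2\le p\|d^*\|^2\le CpL(d^*)$.\QED

\noindent{\bf Proof of Proposition \ref{p2}}. (i). We may take the columns of $N$ orthonormal. Write $v$ in their span as $Aa+v_\perp$ with $A'v_\perp=0$. Then $\|a\|\le C\|v\|/\sqrt p$ and $c\|v\|\le\|v\|_\Theta\le\|a\|+C\|v_\perp\|$. So for large $p$ the smallest angle between the column spaces of $N$ and $A$ is bounded away from zero. With $M=I_p-NN'$, this gives $A'MA\succeq cA'A\succeq cpI_K$. Hence $H=MA(A'MA)^{-1}$ satisfies $A'H=I_K$, $N'H=0$ and $\|H\|\le C/\sqrt p$, and adding $Hx$ never leaves $\D$.

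Let $d\in\D$ have norm at most $C/\sqrt p$, and put $\check d=\Theta N(N'\Theta N)^{-1}N'd\in\D$. Then $\|\check d\|_\Sigma^2=d'N(N'\Theta N)^{-1}N'd\le C/p$, so $\|\check d\|$ and $\|A'\check d\|$ are at most $C/\sqrt p$. Take $d^0=\check d+H(\theta-A'\check d)$.

(ii). For the first set use (i) with $N=1_p$ and $0\in\D$. For the others let $N=(1_p,1_R)$. The three lower bounds multiply to give $\det(N'\Theta N)\ge cp^2$, while the trace is at most $Cp$. So $N'\Theta N\succeq cpI_2$, and therefore $cpI_2\preceq N'N\preceq2pI_2$. Thus (i) applies, with the point $N(N'N)^{-1}(0,\omega)'$.

(iii). For a set $F$ of at least $\eta p$ assets, form $A_F$ by centering the rows of $A$ in $F$ at their average and setting the other rows to zero. Then $H_F=A_F(A_F'A_F)^{-1}$ satisfies $A'H_F=I_K$ and $1_p'H_F=0$. Its rows have norm at most $C_\eta/p$ and vanish outside $F$. Put $d^0=H_{\{1,\dots,p\}}\theta$. For small $\|\theta\|$, every entry of $m+d^0$ is at least $c/(2p)$. Hence $\|d^*\|^2\le CL(d^0)\le C/p$, and so $\|w^*\|^2\le C/p$. The set $F=\{j:w_j^*\ge1/(2p)\}$ carries weight at least $1/2$, so $|F|\ge1/(4\|w^*\|^2)\ge cp$ by Cauchy--Schwarz. Take $H=H_F$.\QED

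\section{Preliminary Results}

Put $S=S_{gg}$, $Q=S_{ug}$, $\bar\theta=\theta+\bar g/\Xi$ and $\hat A=\hat B\Sigma_f^{1/2}=A+QS^{-1}$. Then
\[ \hat\mu/\Xi=\hat A\bar\theta,\qquad\hS=\hat AS\hat A'+V. \]
For $\rho>0$ let $\hat d(\rho)$ minimize $d'\hS d-2\rho d'\hat A\bar\theta$ over $\D$. This is the sample solution with risk aversion $\Xi/\rho$. Call a vector $v$ {\it normal at} $d\in\D$ if $v'(\tilde d-d)\le0$ for all $\tilde d\in\D$. By optimality, $\nu=A\theta-\Sigma d^*$ is normal at $d^*$.

Write $z=A'd^*$ and $\psi=\theta-z$, so that $\nu=A\psi-\Sigma_ud^*$ and $\|z\|\le C$. Under Assumption \ref{a4}, both $d^*\pm Hx$ are feasible, so $H'\nu=0$. Hence $\nu$ is normal at $d^*+Hx$ whenever $\|x\|\le c$, and
\begin{equation}
L(d^*)\le L(d^0)\le Cr_T/p,\qquad\|\psi\|=\|H'\Sigma_ud^*\|\le Cr_T/p.\label{small}
\end{equation}

\begin{lemma}\label{l1}
If $\hat d$ minimizes $d'\hS d-2q'd$ over $\D$, and $v$ is normal at $d_1\in\D$, then
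\[ \|\hat d-d_1\|_\hS\le\|q-\hS d_1-v\|_{\hS^{-1}}. \]
In particular, the minimizers for $q$ and $q_1$ differ by at most $\|q-q_1\|_{\hS^{-1}}$ in $\|\cdot\|_\hS$.
\end{lemma}

\noindent{\bf Proof}. With $h=\hat d-d_1$ we have $h'(q-\hS\hat d)\ge0\ge h'v$. So $h'\hS h\le h'(q-\hS d_1-v)$; apply Cauchy--Schwarz. For the last claim take $v=q_1-\hS d_1$.\QED

\begin{lemma}\label{l2}
Let $\TE\ge c$ and $\epsilon_T\to0$. Suppose that, uniformly over $|\rho-1|\le c_1$ for a constant $c_1\in(0,1)$,
\begin{equation}
\|\hat d(\rho)\|_\hS=\rho\,\TE+O_p(\epsilon_T)+o_p(1)|\rho-1|.\label{cal}
\end{equation}
Then the estimator with $\TE$ given equals $\hat d(\hat\rho)$ wpa1, where $\hat\rho-1=O_p(\epsilon_T)$.
\end{lemma}

\noindent{\bf Proof}. The function $\|\hat d(\rho)\|_\hS-\TE$ is continuous by Lemma \ref{l1}, and wpa1 it has opposite signs at $1\pm c_1$. So it has a zero $\hat\rho$ between them, and (\ref{cal}) gives $\hat\rho-1=O_p(\epsilon_T)$. Any other $d\in\D$ with $\|d\|_\hS\le\TE$ has $\hat\mu'd<\hat\mu'\hat d(\hat\rho)$, since $\hat d(\hat\rho)$ is the unique minimizer in its definition.\QED

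When $\kappa$ is given, the estimator is $\hat d(\hat\rho)$ with $\hat\rho=\Xi/\hat\Xi$. Let $h_0=(\hS^{-1}\hat\mu-\Theta\mu)/\Xi$ be the estimation error for $\D=\mathbb R^p$ with $\Xi$ given. Then
\begin{equation}
1/\hat\rho-1=1_p'h_0/\kappa.\label{kap}
\end{equation}
If Assumption \ref{a3}(i) or \ref{a4} holds for $\D$, it also holds for $\mathbb R^p$.

Finally, let $h=\hat w-w^*$. Under Assumption \ref{a3}(ii) there are nonrandom $a_1,a_2$ of norm at most one, namely $A'w^*/\|w^*\|_\Sigma$ and $\Xi\theta/\varsigma$, such that
\begin{equation}
\left|\frac{\hat w'\Sigma\hat w}{w^{*\prime}\Sigma w^*}-1\right|\le C\big(|a_1'A'h|+\|h\|_{\Sigma_u}+\|h\|_\Sigma^2\big),\qquad
\left|\frac{\mu'\hat w}{\mu'w^*}-1\right|\le C\varsigma|a_2'A'h|.\label{ratio}
\end{equation}
This follows by expanding $\hat w=w^*+h$ and using $\Sigma=AA'+\Sigma_u$. The quantity $(\widehat{SR}/SR)^2$ is the square of the second ratio divided by the first.

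\section{Proof of Theorem \ref{t1}}

We use two covariance inequalities \citep[Section 1.2]{dou}. If $X$ and $Z$ depend on dates at least $k$ apart, with $X$ in the past of $Z$, then $|\Cov(X,Z)|$ is at most $8\alpha(k)^{1/2}\|X\|_{L_4}\|Z\|_{L_4}$, and at most $4\alpha(k)\|X\|_{L_\infty}\|Z\|_{L_\infty}$.

\begin{lemma}\label{l3}
Let Assumptions \ref{a1}--\ref{a2} hold and $K^2\le T$. For nonrandom $a,b\in\mathbb R^K$ of bounded norm and $v\in\mathbb R^p$:

(i). $\|\bar g\|=O_p(\sqrt{K/T})$, $\|S-I\|=O_p(K/\sqrt T)$ and $\|(S-I)a\|=O_p(\gamma\sqrt{K/T})$. Also $a'\bar g=O_p(\gamma/\sqrt T)$ and $a'(S-I)b=O_p(\gamma^2/\sqrt T)$.

(ii). $E\|Qa\|^2\le Cp/T$, $E\|Q'v\|^2\le CK\|v\|^2_{\Sigma_u}/T$ and $E(v'Qa)^2\le C\gamma^2\|v\|_{\Sigma_u}^2/T$.
\end{lemma}

\noindent{\bf Proof}. If $X_t$ is a function of $(f_t,u_t)$, its absolute autocovariances sum to at most $C\|X_t\|_{L_4}^2$. Hence $\Var(\bar X)\le C\|X_t\|^2_{L_4}/T$. Since $\|\Sigma_f^{-1/2}\|\le C$, a sum of squares over the coordinates of $g_t$ can be bounded by the same sum over those of $f_t-Ef_t$, whose moments are bounded. Apply this entry by entry to $\bar g$ and to $S-I=T^{-1}\sum_t(g_tg_t'-I)-\bar g\bar g'$ to get (i).

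For (ii), let $\{X_t\}$ and $\{Z_t\}$ be independent centered stationary sequences, with $X_t$ as above. Then $E(X_sZ_sX_tZ_t)=E(X_sX_t)E(Z_sZ_t)$ and $E(\bar X\bar Z)^2=E\bar X^2E\bar Z^2$. So $ES_{XZ}^2\le C\|X_t\|_{L_4}^2EZ_t^2/T$. Take $(X_t,Z_t)$ to be $(u_{j,t},a'g_t)$, then $(f_{k,t}-Ef_{k,t},v'u_t)$, then $(a'g_t,v'u_t)$.\QED

\noindent{\bf Proof of Theorem \ref{t1}}. Step 1 (the matrix $V$). Since $\tilde\Omega-\Omega$ is symmetric, $\|\tilde\Omega-\Omega\|\le\|\tilde\Omega-\Omega\|_{l_\infty}\le2\|\hat\Omega-\Omega\|_{l_\infty}$. So $\|\Sigma_u^{1/2}\tilde\Omega\Sigma_u^{1/2}-I\|=O_p(r_Ta_T)=o_p(1)$. Inverting,
\begin{equation}
\|\Sigma_u^{-1/2}V\Sigma_u^{-1/2}-I\|=O_p(r_Ta_T),\label{V}
\end{equation}
and $\Sigma_u/2\preceq V\preceq2\Sigma_u$ wpa1.

Step 2 (a feasible comparison point). Put
\[ J=S+Q'H,\qquad\eta=\bar g/\Xi-(S-I)z,\qquad\xi=\eta-Q'd^*. \]
Summing Lemma \ref{l3}(ii) over columns gives $\|Q\|=O_p(\sqrt{pK/T})$ and $\|Q'H\|=O_p(K/\sqrt T)$. Thus $S$ and $J$ are $I+o_p(1)$. For nonrandom $a$ of bounded norm, the same lemma gives
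\begin{equation}
\|\eta\|+\|\xi\|+\|(J-I)'a\|=O_p(\gamma\sqrt{K/T}),\qquad|a'\eta|+|a'\xi|=O_p(\gamma^2/\sqrt T),\label{xi}
\end{equation}
where we used $\|H'Qa\|\le\|H\|\|Qa\|=O_p(T^{-1/2})$. Define
\[ x_\rho=J^{-1}\{\xi+(\rho-1)\bar\theta\},\qquad d_\rho=d^*+Hx_\rho. \]
For a small constant $c_1$, wpa1, all $d_\rho$ with $|\rho-1|\le c_1$ lie in $\D$ and have $\nu$ as a normal vector. All bounds below are uniform over these $\rho$. From $S\hat A'=SA'+Q'$ and $A'H=I$ we get
\begin{equation}
S\hat A'd_\rho=Sz+Q'd^*+Jx_\rho=\rho\bar\theta-\psi.\label{match}
\end{equation}

Step 3 (the weights). By (\ref{match}), the factor part of the first order condition at $d_\rho$ almost cancels:
\[ \rho\hat A\bar\theta-\hS d_\rho-\nu=QS^{-1}\psi-(V-\Sigma_u)d^*-VHx_\rho. \]
By (\ref{small}), (\ref{V}) and (\ref{xi}), the three terms have $V^{-1}$-norms of stochastic order
\[ \sqrt{\frac{pK}T}\,\frac{r_T}p,\qquad r_Ta_T\sqrt{\frac{r_T}p},\qquad\sqrt{\frac{r_T}p}\Big(\gamma\sqrt{\frac KT}+|\rho-1|\Big). \]
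Put $k=\hat d(\rho)-d_\rho$ and $\Delta_\rho=r_w+r_T^{1/2}|\rho-1|$. Since $\hS\succeq V$, Lemma \ref{l1} gives
\begin{equation}
\|k\|_\hS=O_p(1)\Delta_\rho/\sqrt p.\label{k}
\end{equation}
The same bound then holds for $\|k\|$, $\|\hat A'k\|$ and $\|k\|_{\Sigma_u}$. For $h=\hat d(\rho)-d^*=Hx_\rho+k$ we conclude that
\begin{equation}
\|h\|_1\le C\sqrt p\,\|h\|_{\Sigma_u}=O_p(1)\Delta_\rho.\label{h1}
\end{equation}

Step 4 (the factor exposure). Let $\rho$, possibly random, satisfy $\Delta_\rho=o_p(1)$. We have
\[ A'h=x_\rho+\hat A'k-S^{-1}Q'k,\qquad\|S^{-1}Q'k\|=O_p(\sqrt{K/T}). \]
For nonrandom $a$ of bounded norm, (\ref{xi}), (\ref{k}) and Lemma \ref{l3} give
\begin{align*}
a'x_\rho&=a'\xi+(\rho-1)a'\bar\theta-a'(J-I)x_\rho=O_p(1)\big(\gamma^2/\sqrt T+\gamma^2K/T+|\rho-1|\big),\\
|a'S^{-1}Q'k|&\le\|Qa\|\|k\|+\|(S-I)a\|\|S^{-1}Q'k\|=O_p(T^{-1/2}+\gamma K/T).
\end{align*}
Since $K/T\le T^{-1/2}$ for large $T$, and $\|h\|^2_\Sigma=\|A'h\|^2+\|h\|^2_{\Sigma_u}$, it follows that
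\begin{equation}
|a'A'h|+\|h\|_{\Sigma_u}+\|h\|_\Sigma^2=O_p(1)(r_v+|\rho-1|).\label{h2}
\end{equation}
If $\Xi$ is given, then $\rho=1$, and (\ref{h1}), (\ref{h2}) and (\ref{ratio}) prove (i)--(iii).

Step 5 ($\TE$ given). We have $d_\rho-\rho d_1=(\rho-1)(HJ^{-1}\bar\theta-d_1)$, and $S\hat A'(d_\rho-\rho d_1)=(\rho-1)\psi$ by (\ref{match}). So $\|d_\rho-\rho d_1\|_\hS=O_p(\sqrt{r_T/p})|\rho-1|$. Next, $S\hat A'd_1=\bar\theta-\psi=Sz+\eta$, whence
\[ \|d_1\|_\hS^2=z'Sz+2z'\eta+\eta'S^{-1}\eta+\|d_1\|_V^2. \]
The first three terms sum to $\|z\|^2+O_p(\gamma^2/\sqrt T)$. By (\ref{small}), (\ref{V}) and (\ref{xi}), $\|d_1\|_V=\|d^*\|_{\Sigma_u}+O_p(r_w/\sqrt p)$. Thus $\|d_1\|_\hS=\TE+O_p(r_v)$. With (\ref{k}), this proves (\ref{cal}) for $\epsilon_T=r_v$, so $\hat\rho-1=O_p(r_v)$. Since $\gamma\le C\sqrt K$ and $r_T\le p$, we have $r_T^{1/2}r_v\le Cr_w$. Now use (\ref{h1}), (\ref{h2}) and (\ref{ratio}) at $\hat\rho$.

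Step 6 ($\kappa$ given). By (\ref{h1}) for $\D=\mathbb R^p$, $\|h_0\|_1=O_p(r_w)$. So $\hat\rho-1=O_p(r_w)$ by (\ref{kap}). Again use (\ref{h1}), (\ref{h2}) and (\ref{ratio}) at $\hat\rho$.\QED

\section{Proof of Theorem \ref{t2}}

Write $\widehat\Var$ for the sample variance. The truncation argument for independent data in the next lemma is a standard one, close to that of \citet{km}.

\begin{lemma}\label{l4}
Let Assumption \ref{a1} and Assumption \ref{a2} or 2* hold, with $K=o(n)$.

(i). If $\varepsilon_t$ is a nonrandom linear combination of the coordinates of $(g_t,u_t)$ with variance $\sigma^2$, then
\[ \|S_{g\varepsilon}-\Cov(g_t,\varepsilon_t)\|=O_p(\sigma\sqrt{K/n}),\qquad\|S_{u\varepsilon}-\Cov(u_t,\varepsilon_t)\|=O_p(\sigma\sqrt{p/n}). \]

(ii). There is $M=O_p(1)$ such that wpa1, for all $a\in\mathbb R^K$ and $v\in\mathbb R^p$,
\[ \|a\|^2+v'\Sigma_uv\le M\{\widehat\Var(a'g_t+v'u_t)+\lambda\|v\|^2\}. \]
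\end{lemma}

\noindent{\bf Proof}. Under either assumption, $E\|\bar g\|^2\le CK/T$ and $E\|\bar u\|^2\le Cp/T$. Under Assumption \ref{a2}, put $\ell=\ln(pT)$ and $b=\lceil C\ell^{2/r_0}\rceil$ with $C$ large. At a given date, all coordinates of $(f_t-Ef_t,u_t)$ are then at most $C\ell^{1/r_1}$ in absolute value, except with probability $(pT)^{-10}$.

(i). Take $\sigma=1$, and let $X_t$ be a coordinate of $(f_t-Ef_t,u_t)$. As $E\bar\varepsilon^2\le1$, it suffices to show that $\Var(T^{-1}\sum_tX_t\varepsilon_t)\le C/n$. Under Assumption 2* this follows from Cauchy--Schwarz. Under Assumption \ref{a2}, the coefficients of $\varepsilon_t$ on $(f_t-Ef_t,u_t)$ have bounded Euclidean norm, so $\|X_t\varepsilon_t\|_{L_4}^2\le Cp$. Splitting at $|X_t|=C\ell^{1/r_1}$ gives $EX_t^2\varepsilon_t^2\le C\ell^{2/r_1}$. Use this bound for lags up to $b$, and the covariance inequality for the rest. The variance is at most
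\[ \frac CT\Big(b\ell^{2/r_1}+p\sum_{k>b}\alpha(k)^{1/2}\Big)\le\frac Cn. \]

(ii). Fix $N\ge1$. Let $G=\mathrm{diag}(I_K,\Sigma_u+N\lambda I_p)$, $\zeta_t=G^{-1/2}(g_t',u_t')'$ and $\Gamma=E\zeta_t\zeta_t'\preceq I$. Then
\[ E\|\zeta_t\|^2\le K+Cn/N,\qquad E\|\bar\zeta\|^2\le C(K+n/N)/T. \]
On the event $S_{\zeta\zeta}\succeq\Gamma-I/2$, the sample covariance of $(g_t,u_t)$ plus $\mathrm{diag}(0,N\lambda I_p)$ is at least $G/2$. The claim then holds with $M=2N$. So it suffices to show that the limit superior of the probability that
\begin{equation}
T^{-1}\textstyle\sum_t\zeta_t\zeta_t'\succeq\Gamma-I/4\label{iso}
\end{equation}
fails can be made arbitrarily small by the choice of $N$.

Under Assumption 2*, let $\phi(x)=\min(x^2,R^2)$. For a large constant $R$ and all $\|v\|\le1$, we have $E(v'\zeta_t)^2-E\phi(v'\zeta_t)\le E(v'\zeta_t)^4/R^2\le1/8$. As $\phi$ is $2R$-Lipschitz, symmetrization and contraction give
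\[ E\sup_{\|v\|\le1}\Big|\frac1T\sum_t\phi(v'\zeta_t)-E\phi(v'\zeta_t)\Big|\le CR\sqrt{E\|\zeta_t\|^2/T}\le C\sqrt{K/T+1/N}. \]
Markov's inequality finishes this case.

Under Assumption \ref{a2}, take $N=1$ and $R=Cn\ell^{2/r_1}$. Put $Z_t=\zeta_t\zeta_t'1\{\|\zeta_t\|^2\le R\}$ and $Y_t=Z_t-EZ_t$. Wpa1 no truncation occurs. Since $E\|\zeta_t\|^4\le Cn^2$, we have $\|EZ_t-\Gamma\|\to0$. Also $\|Y_t\|\le R$ and $\|EY_t^2\|\le R$.

Split the dates into the $b$ residue classes modulo $b$. Let $\mathcal I$ be one class and $q=\lceil\ell\rceil$. The trace of $(\sum_{\mathcal I}Y_t)^{2q}$ is a sum of at most $(2pT)^{2q}$ products of $2q$ matrix entries. Group each product by date and apply the covariance inequality for bounded variables repeatedly. Its expectation is within $8q\alpha(b)R^{2q}$ of the value for independent $Y_t$. By the choice of $b$, these errors sum to at most one. For independent $Y_t$, the matrix Bernstein inequality \citep[Theorem 1.4]{tropp} states that
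\[ P\Big(\Big\|\sum_{\mathcal I}Y_t\Big\|\ge x\Big)\le2(p+K)\exp\Big(-\frac{x^2}{2|\mathcal I|R+2Rx/3}\Big). \]
Integrating, and using $(p+K)^{1/q}\le C$, we obtain for the original sequence
\[ E\Big\|\sum_{\mathcal I}Y_t\Big\|\le\Big\{E\,\mathrm{tr}\Big(\sum_{\mathcal I}Y_t\Big)^{2q}\Big\}^{1/(2q)}\le C\big(\sqrt{qRT/b}+qR\big). \]
Summing over classes, $E\|T^{-1}\sum_tY_t\|\le C(\sqrt{bqR/T}+bqR/T)$. Since $bqR/T\le C/\ell$, (\ref{iso}) holds wpa1.\QED

\noindent{\bf Proof of Theorem \ref{t2}(i)--(iii)}. Define
\[ \hat L(d,a)=\widehat\Var(d'y_t-a'g_t)+\lambda\|d\|^2=d'\hS d-2d'S_{yg}a+a'Sa. \]
Its square root is a seminorm in $(d,a)$. Completing the square in $d$ gives
\begin{equation}
\|S_{yg}a-\hS d\|_{\hS^{-1}}^2\le\hat L(d,a),\qquad\mbox{and so}\qquad\|S_{yg}a\|_{\hS^{-1}}\le\|a\|_S.\label{sq}
\end{equation}
For nonrandom $d$, $E\hat L(d,\theta)\le L(d)+\lambda\|d\|^2$. Lemma \ref{l4}(ii) gives $L(d)\le M\hat L(d,\theta)$ for all $d$, as well as $\Sigma\preceq M\hS$ and $I_K\preceq MS$.

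Put $\hat\theta=S^{-1}\bar\theta$. Since $S_{yg}=\hat AS$, the vector $\hat d(\rho)$ minimizes $\hat L(d,\rho\hat\theta)$ over $\D$. By Lemma \ref{l4}(i),
\begin{equation}
\|\hat\theta-\theta\|_S=\|\bar g/\Xi-(S-I)\theta\|_{S^{-1}}=O_p(\sqrt{K/n}),\qquad\|\theta\|_S=\|\theta\|+O_p(\sqrt{K/n}).\label{th}
\end{equation}
Let $\tilde d$ minimize $\hat L(d,\theta)$ over $\D$. By Lemma \ref{l1} and (\ref{sq}), $\|\hat d(\rho)-\tilde d\|_\hS\le\|\rho\hat\theta-\theta\|_S$. We bound $\tilde d-d^*$ in two ways.

First, let $d_\Lambda$ attain $\Lambda$. Since $d^*$ minimizes the quadratic $L$ over a convex set,
\[ \|\tilde d-d^*\|_\Sigma^2\le L(\tilde d)-L(d^*)\le M\hat L(\tilde d,\theta)\le M\hat L(d_\Lambda,\theta)=O_p(\Lambda). \]

Second, let $\varepsilon_t=\theta'g_t-d^{*\prime}(y_t-\mu)$. It has variance $L(d^*)$, and $\Cov(y_t,\varepsilon_t)=\nu$. With $\Delta_g,\Delta_u$ the two errors in Lemma \ref{l4}(i),
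\[ e:=S_{yg}\theta-\hS d^*-\nu=A\Delta_g+\Delta_u-\lambda d^*. \]
Use $\hS^{-1}\preceq M\Theta$ for the first two terms and $\hS\succeq\lambda I_p$ for the last. As $K\le p$ and $\|d^*\|^2\le CL(d^*)$,
\begin{equation}
\|e\|^2_{\hS^{-1}}=O_p\big(L(d^*)\,p/n\big).\label{e}
\end{equation}
By Lemma \ref{l1} and $L(d^*)\le\Lambda$, we get $\|\tilde d-d^*\|_\Sigma^2=O_p(\Lambda p/n)$.

Combining these bounds, uniformly over $\rho\in(0,2]$,
\begin{equation}
\|\hat d(\rho)-d^*\|_\Sigma=O_p(1)(r_d+|\rho-1|).\label{rd}
\end{equation}
Set $\rho=1$. Parts (i)--(iii) follow from $\|h\|_1\le C\sqrt p\|h\|_\Sigma$ and (\ref{ratio}).\QED

\noindent{\bf Proof of Theorem \ref{t2}(iv)}. Evaluating at $d^0$ gives $\Lambda\le C(r_T/p+1/n)$, so $r_d\le C\bar r_d$. By Lemma \ref{l2} and (\ref{rd}), it remains to prove (\ref{cal}) with $\epsilon_T=\bar r_d$. Choose $c_1$ so that $c_1\|\theta\|$ is below the radius in Assumption \ref{a4}. Both $\hat L(d^0,\theta)$ and $\hat L(H\theta,\theta)$ are $O_p(r_T/p+1/n)$.

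Let $p>n$, so that $r_T/p+1/n\le\bar r_d^{\,2}$. Comparison with $d^0+(\rho-1)H\theta\in\D$ gives
\[ \hat L(\hat d(\rho),\rho\hat\theta)^{1/2}\le\hat L(d^0,\theta)^{1/2}+|\rho-1|\hat L(H\theta,\theta)^{1/2}+\rho\|\hat\theta-\theta\|_S=O_p(\bar r_d). \]
By the triangle inequality and (\ref{th}), $\|\hat d(\rho)\|_\hS=\rho\|\theta\|+O_p(\bar r_d)$. Likewise $|\TE-\|\theta\||\le L(d^*)^{1/2}\le C\bar r_d$. This proves (\ref{cal}).

Let $p\le n$. Apply Lemma \ref{l1} at $d_\rho=d^*+(\rho-1)H\theta$, where $\nu$ is normal. The vector on its right side is
\[ \rho S_{yg}(\hat\theta-\theta)+e+(\rho-1)(S_{yg}\theta-\hS H\theta). \]
By (\ref{small}) and (\ref{sq})--(\ref{e}), $\|\hat d(\rho)-d_\rho\|_\hS=O_p(\bar r_d)+o_p(1)|\rho-1|$. Moreover,
\[ \|d_\rho-\rho d^*\|_\hS\le|\rho-1|\{\hat L(H\theta,\theta)^{1/2}+\hat L(d^*,\theta)^{1/2}\}=o_p(1)|\rho-1|. \]
Finally, apply Lemma \ref{l4}(i) to $\varepsilon_t=d^{*\prime}(y_t-\mu)$, whose variance is bounded. Since $\|d^*\|^2\le Cr_T/p$,
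\[ \|d^*\|_\hS^2-\TE^2=z'\Delta_g+d^{*\prime}\Delta_u+\lambda\|d^*\|^2=O_p(\bar r_d). \]
This proves (\ref{cal}).\QED

\noindent{\bf Proof of Theorem \ref{t2}(v)}. Evaluating at $d^*$ gives $\Lambda\le C(1+p/n)$, so $r_d^2\le Cp/n$. Enlarging $\D$ to $\mathbb R^p$ cannot increase $\Lambda$. Hence $|1_p'h_0|\le(1_p'\Theta1_p)^{1/2}\|h_0\|_\Sigma=O_p(r_d)$. Now use (\ref{kap}), (\ref{rd}) and (\ref{ratio}).\QED

\section{Proof of Theorem \ref{t3}}

We use Assouad's method in the following form. If each of $q$ events has probability at least $1/3$, then at least $q/6$ of them occur with probability at least $1/5$. Indeed, that probability $P$ satisfies $q/3\le qP+q(1-P)/6$. Now let laws be indexed by $\sigma\in\{-1,1\}^q$, with Kullback--Leibler divergence at most $1/8$ between neighbors. By Pinsker's inequality, any estimator misses each sign with probability at least $3/8$ under the uniform prior. Hence:

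\medskip\noindent($\ast$) For every estimator of $\delta\sigma$ there is a $\sigma$ under which its squared error is at least $q\delta^2/6$ with probability at least $1/5$.\medskip

\noindent{\bf Proof of Theorem \ref{t3}(i)}. Testing one row at a time against a mixture is the method of \citet{clz}. The form of the rate is familiar from sums of sparse vectors \citep{cct}.

Step 1 (the family). Put $q=\lfloor p/4\rfloor\ge11$ and
\[ k=\min\{\lfloor(\bar s-1)/2\rfloor,\lfloor\sqrt q\rfloor\},\qquad\epsilon=\min\Big\{\frac1{8k},\sqrt{\frac{\ln(1+q/(10k^2))}{8T}}\Big\}. \]
Then $\epsilon k$ is at least a constant times the claimed rate. Draw $(F_1,\dots,F_q)$ uniformly among the tuples of $k$-subsets of $\{q+1,\dots,2q\}$ that use no index more than $2k$ times. Independently, draw i.i.d.\ $\sigma_j$ uniform on $\{0,1\}$ and $D_j$ uniform on $[1,2]$. With $e_j$ the unit vectors, put
\[ W=\mathrm{diag}(D_1,\dots,D_q,I_q)-\epsilon\sum_{j\le q}\sigma_j(e_j1_{F_j}'+1_{F_j}e_j'). \]
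Each row has at most $2k+1\le\bar s$ nonzero entries, and its off-diagonal absolute sum is at most $1/4$. So the eigenvalues of $W$ lie in $[3/4,9/4]$.

Take $\Omega=\mathrm{diag}(W,W,I_{p-4q})$, $A=(1_{2q}',-1_{2q}',0)'$ and $\theta=1$. Since $1_p'\Omega A=0$,
\[ d^*=\Omega A/Z,\qquad Z=1+2\cdot1_{2q}'W1_{2q}\in[3q,7q],\qquad d_j^*=(D_j-\epsilon k\sigma_j)/Z\quad(j\le q). \]
Assumption \ref{a3} holds because $A'w^*=1-1/Z$, and Assumption \ref{a4} holds with $d^0=H=A/\|A\|^2$. The informative part of the data is $2T$ independent draws from $N(0,W^{-1})$.

Step 2 (two hypotheses for one row). Fix $j\le q$, and condition on $(F_i,\sigma_i,D_i)$ for all $i\ne j$. Then $F=F_j$ is a uniform $k$-subset of the set $U$ of indices used fewer than $2k$ times by the other $F_i$, and $|U|\ge q/2$. Let $G$ be the inverse of $W$ with row and column $j$ deleted. By its Neumann series, $G$ has nonnegative entries and row sums at most $2$. Thus $\beta_F=\epsilon^21_F'G1_F\le2\epsilon^2k\le\epsilon k/4\le1/32$.

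Let $x$ be uniform on $[1,2]$. When $\sigma_j=0$, write $D_j=x$. When $\sigma_j=1$, replace $D_j$ by $x+\beta_F$; this changes any probability by at most $1/32$. Condition on $x$. Call the resulting matrices $W_0,W_F$ and the laws of the data $P_0,P_F$. The normalizers satisfy $Z_F=Z_0+2\beta_F-4\epsilon k\le Z_0$. Since $Z_0\ge32$, the two values of $d_j^*$ differ by
\begin{equation}
\frac x{Z_0}-\frac{x+\beta_F-\epsilon k}{Z_F}\ge\frac{\epsilon k(Z_0/2-8)}{Z_0^2}\ge\frac{\epsilon k}{28q}.\label{gap}
\end{equation}

Step 3 (the distance between them). By Schur complements, $\det W_F=\det W_0$ and
\[ \det(W_F+W_{\tilde F}-W_0)/\det W_0=1-2\epsilon^21_F'G1_{\tilde F}/x\in[15/16,1]. \]
Let $\bar P$ be the average of $P_F$, and $\tilde F$ an independent copy of $F$. A Gaussian integral gives
\[ 1+\chi^2(\bar P,P_0)=E(1-2\epsilon^21_F'G1_{\tilde F}/x)^{-T}\le E\exp(4T\epsilon^21_F'G1_{\tilde F}). \]
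The entries $h_i$ of $G1_F$ lie in $[0,2]$ and sum to at most $2k$. The mean of a convex function of a sum sampled without replacement is at most its mean with replacement \citep[Theorem 4]{hoe}. So, given $F$, the last expectation is at most
\[ \Big(\frac1{|U|}\sum_{i\in U}e^{4T\epsilon^2h_i}\Big)^k\le\Big(1+\frac{2k}q(e^{8T\epsilon^2}-1)\Big)^k\le e^{1/5}. \]
Hence the total variation distance between $\bar P$ and $P_0$ is at most $1/4$. By (\ref{gap}), under the original prior,
\[ P\big(|\hat w_j-w_j^*|\ge\epsilon k/(56q)\big)\ge\tfrac12\big(1-\tfrac14-\tfrac1{32}\big)\ge\tfrac13. \]
So at least $q/6$ of these events occur, and $\|\hat w-w^*\|_1\ge\epsilon k/336$, with probability at least $1/5$.\QED

For the other parts, let $v_0=1_p/\sqrt p$, and for $1\le k<p$ let $v_k$ have entries $\sqrt{2/p}\cos(\pi k(j-\frac12)/p)$. These vectors are orthonormal, and $v_1,\dots,v_{p-1}$ span $\D$. Put $\varphi=p/(p+1)$ and $\delta=\frac16\max(p,T)^{-1/2}$. In (ii) and (iii), Assumption \ref{a4} holds with $H=(v_1,\dots,v_K)/\sqrt p$ and $d^0=H\theta$. Assumption \ref{a3} can be read off the formulas for $d^*$.

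\medskip\noindent{\bf Proof of Theorem \ref{t3}(ii)}. Take $A=(1_p+\sqrt pv_1,\sqrt pv_2)$ and $\theta=xe_2$, with $x\in\{1,1+1/(3\sqrt T)\}$. The divergence between the two laws is below $1/8$, and $A,\Sigma$ are the same under both. We have $d^*=\varphi xv_2/\sqrt p$, and therefore
\[ w^{*\prime}\Sigma w^*=1+\frac1p+\varphi x^2,\qquad\Big(\frac{\widehat{SR}}{SR}\Big)^2=\frac{(e_2'A'\hat w)^2}{\hat w'\Sigma\hat w}\Big/\frac{\varphi^2x^2}{1+1/p+\varphi x^2}. \]
Each of the two ratios of interest is a statistic divided by a function of $x$ whose logarithmic derivative is at least $c$ on $[1,4/3]$. No value of the statistic is within relative error $c'/\sqrt T$ of both targets, for a small constant $c'$. By Pinsker's inequality, under one of the two models that error is exceeded with probability at least $3/8$.\QED

\noindent{\bf Proof of Theorem \ref{t3}(iii)}. Take $A=\sqrt p(v_1,\dots,v_K)$. We use the union of two families, one for each term.

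First let $\Sigma_u=I_p$ and $\theta=e_1+\sigma/(6\sqrt T)$, with $\sigma\in\{-1,1\}^K$. Neighbors have divergence $1/18$. Here $d^*=\varphi H\theta$, so $\|\hat w-w^*\|_\Sigma\ge\|A'\hat w-\varphi\theta\|$. Then ($\ast$) gives the term $K/T$.

Next let $\theta=e_1$, $\tau^2=r_T/3$ and $\beta=\delta\sigma$, with signs indexed by $K<k<p$. Let $u_t=\sum_kU_{k,t}v_k$, where
\[ U_{1,t}=\tau\Big(\sum_{k>K}\beta_kU_{k,t}+\varepsilon_t\Big), \]
and $\varepsilon_t$ and the $U_{k,t}$, $k\ne1$, are independent standard normal. The matrix $\Sigma_u$ is the identity outside a plane. On that plane it has determinant $\tau^2$ and trace at most $3\tau^2$. So its eigenvalues lie in $[1/3,r_T]$. Its diagonal is bounded, since the entries of $\tau v_1$ are. For $d=\sum_{k\ge1}x_kv_k$,
\[ L(d)=(\sqrt px_1-1)^2+\tau^2x_1^2+(p+1)\sum_{k=2}^Kx_k^2+\sum_{k>K}(x_k+\tau x_1\beta_k)^2. \]
Hence $x_1^*=\sqrt p/(p+\tau^2)$ and $x_k^*=-\tau x_1^*\beta_k$ for $k>K$, where $(\tau x_1^*)^2\ge cr_T/p$. Neighbors have divergence $2T\delta^2\le1/8$. Since $\Sigma\succeq I_p/3$, ($\ast$) gives a squared error of order at least $(r_T/p)(p-1-K)\delta^2$. This is of order $r_T/\max(p,T)$.\QED

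\noindent{\bf Proof of Theorem \ref{t3}(iv)}. Take $\theta=1$ and $A=1_p+\sum_{k\ge1}\beta_kv_k$, with $\beta=\delta\sigma$ and $\sigma\in\{-1,1\}^{p-1}$. The number $b=1+\|\beta\|^2\in[1,2]$ does not depend on $\sigma$. From $\Theta=I_p-AA'/(p+b)$,
\[ 1_p'\Theta1_p=\frac{pb}{p+b},\qquad1_p'\Theta\mu=\frac p{p+b},\qquad\mu'\Theta\mu=1-\frac1{p+b}. \]
Also $d^*=b^{-1}\sum_k\beta_kv_k$. Since $Ef_t^2=2$, neighbors have divergence $4T\delta^2\le1/8$. By ($\ast$), the squared error is of order at least $p\delta^2$, which is of order $\min(1,p/T)$.\QED

\end{document}
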